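\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\up}{\mathbf{u}_+}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\scshape Arithmetic Outliers of the Conjugate Kernel\\ of Quantized Neural Networks}
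\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest eigenvalues of $M=\frac1m YY^\top$, $Y=f(WX/\sqrt{n_0})$, where $W$ and $X$ have i.i.d.\ entries and proportional dimensions, and where the activation function $f$ is allowed to jump. For analytic $f$, Benigni and P\'ech\'e showed that the outliers are governed by the kurtoses of the entries. We prove that when both the weights and the data take their values in a lattice, the jumps of $f$ create a second family of outliers. These can be arbitrarily numerous, their positions depend on the arithmetic of the two lattices, and their eigenvectors correlate with parities of the inputs. We locate the $k$-th largest eigenvalue for every fixed $k$, all entry distributions with finite moments, and every $f$ whose variation grows polynomially. For the sign function and centered Bernoulli$(p)$ entries, the second eigenvalue has a limit which is discontinuous at every small rational $p$. Finally, the four-moment formula for the outliers holds for all distributions if and only if the derivative of $f(y)e^{-y^2/2}$ is a Rajchman measure.
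\end{abstract}

\section{Introduction}

The subject of this article is the top of the spectrum of a random neural network whose weights, data and activation function are discrete. One layer of a feed-forward network sends an input $x\in\R^{n_0}$ to $f(Wx/\sqrt{n_0})$, where $W$ is an $n_1\times n_0$ matrix of weights and $f$ acts on each coordinate. When $m$ inputs are stored in the columns of a matrix $X$, the outputs and their Conjugate Kernel are
\begin{equation}\label{eq:model}
Y=f\Big(\frac{WX}{\sqrt{n_0}}\Big),\qquad M=\frac1m YY^\top .
\end{equation}
The spectrum of $M$ controls ridge regression on these features \cite{LLC}, and its isolated eigenvalues are what a principal component analysis picks up. To save memory, networks are often quantized: the weights and inputs lie on a grid and $f$ is a step function. In a binarized network they are signs \cite{HCS}.

When $W$ and $X$ have i.i.d.\ entries and the three dimensions are comparable, the empirical eigenvalue distribution of $M$ has a limit which depends on the entries only through their variances \cite{PW,BP1,FW}. The edge is less universal. For analytic $f$ and entries with zero third moment, Benigni and P\'ech\'e \cite{BP2} showed that the largest eigenvalue can leave the bulk, according to the size of $\E f''(\mathcal N)$, where $\mathcal N$ is a standard Gaussian, and of the kurtoses of $W$ and $X$. Their analysis points to at most two outliers. It gives none if $f$ is odd, and none if $W$ and $X$ are matrices of uniform signs.

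For Gaussian weights and $f$ with bounded derivatives, the outliers and their eigenvectors were later described by Wang, Wu and Fan \cite{WWF} when $\E f''(\mathcal N)=0$, and by Cranston, Wang, Kemp and Mahoney \cite{CWKM} for Gaussian mixture data without this condition. Local laws for random features are proved in \cite{FMPW}. For the symmetric matrices $f(X^\top X/\sqrt{n_0})$, Fan and Montanari \cite{FM} showed that the norm sticks to the edge for odd differentiable $f$. Liao, Couillet and Mahoney \cite{LCM} considered quantized $f$, and the spurious spikes they identify are again functions of the kurtosis.

We ask whether the smoothness of $f$ in \cite{BP2} is only a convenience: \emph{are the outliers of a quantized network still determined by four moments?} They are not. Let $W$ and $X$ be $n\times n$ matrices of uniform signs, and let $f(y)=\sign(y)-\sqrt{2/\pi}\,y$ be the nonlinear part of the sign function. Each of the two criteria above would forbid an outlier. We prove that
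\begin{equation}\label{eq:example}
\lambda_1(M)\longrightarrow
\begin{cases}
4-8/\pi\approx1.45\ \text{ (the edge of the bulk)}&\text{along even }n,\\
\pi/2\approx 1.57&\text{along odd }n.
\end{cases}
\end{equation}
For odd $n$, the leading principal component has a macroscopic correlation with the product of all $n$ bits of the input. This is the simplest case of a general phenomenon, and our main theorem gives the position of all the outliers to the right of the bulk for a general $f$ of locally bounded variation. It also removes the condition on third moments.

The mechanism has two classical ancestors. The first is the sawtooth correction, of order $n^{-1/2}$, which Esseen \cite{Ess} found in the central limit theorem for lattice variables. Our key estimate is a version of his expansion in operator norm, in which the sawtooth becomes an integral operator, possibly of infinite rank. The second is the fact that the majority of an odd number of bits is as correlated with their parity as with a single bit \cite[Section 5.3]{OD}. Coefficients of top degree are for this reason controlled by an assumption in the study of kernels on the hypercube \cite{MMM}, and the role of sign weights in learning the full parity is studied in \cite{ACHK}. To our knowledge, the resulting outliers have not been described before.

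The results are stated in Section \ref{sec:results}, which ends with an outline of the proof. Section \ref{sec:prelim} splits $f$ into low and high frequencies and recalls a theorem on spiked covariance matrices. The high frequencies are treated in Section \ref{sec:high} and the low ones in Section \ref{sec:low}. Section \ref{sec:proofs} puts the two together.

\section{Model and results}\label{sec:results}

We write $n=n_0$. The matrices $W\in\R^{n_1\times n}$ and $X\in\R^{n\times m}$ are independent. Each has i.i.d.\ entries, whose law does not depend on $n$, is centered, has variance one and has finite moments of all orders. We set
\[
\eta_w=\E W_{11}^3,\qquad \kappa_w=\E W_{11}^4-1,\qquad \eta_x=\E X_{11}^3,\qquad \kappa_x=\E X_{11}^4-1 .
\]
By the Cauchy--Schwarz inequality, $\kappa_w\geqslant\eta_w^2$ and $\kappa_x\geqslant\eta_x^2$. As in \cite{BP2}, we assume that $n/m\to\phi$ and $n/n_1\to\psi$ with $\phi,\psi\in(0,\infty)$, and we put $\gamma=\phi/\psi$.

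The function $f$ is defined at every point, since its values at the jumps will matter. We assume that its pointwise total variation satisfies
\begin{equation}\label{eq:assumf}
\TV(f;[-A,A])\leqslant C(1+A)^C\quad\text{for all }A>0,
\end{equation}
that $\E f(\mathcal N)=0$, and that $f$ is not almost everywhere linear. Let $\varphi$ be the density of $\mathcal N$ and $H_j$ the monic Hermite polynomials. We set
\[
a_j=\E[f(\mathcal N)H_j(\mathcal N)],\qquad \theta_1=\E f(\mathcal N)^2,\qquad\theta_2=a_1^2<\theta_1,\qquad \theta_3=a_2^2/4 .
\]
For smooth $f$, the $\theta_j$ are the parameters of \cite{BP2}. Let $\nu$ be the limiting spectral distribution of $(\theta_1-\theta_2)I+\theta_2WW^\top/n$. The bulk law $\mu$ of \cite{PW,BP1,FW} is the free multiplicative convolution of $\nu$ with the Marchenko--Pastur law of shape $\gamma$. We denote its right edge by $\up$.

All our results are expressed through one rational function. For $t>\theta_2$, let
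\begin{equation}\label{eq:Lambda}
\vartheta(t)=\theta_1+\frac{\theta_2^2}{t-\theta_2},\qquad
\Lambda(t)=\frac{(t+\psi\vartheta(t))(t+\phi\vartheta(t))}{\psi t}.
\end{equation}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is strictly convex and attains its minimum at a point $t_c$ which is larger than $t_*:=\theta_2(1+\sqrt\psi)$. If $\theta_2=0$, then $t_c=\theta_1\sqrt{\phi\psi}$.
\end{lemma}
\begin{proof}
We have $\psi\Lambda=t+(\phi+\psi)\vartheta+\phi\psi\vartheta^2/t$, where $\vartheta$ and $1/t$ are positive, nonincreasing and convex, the latter strictly. So $\Lambda$ is strictly convex, and it is infinite at both ends of $(\theta_2,\infty)$. If $\theta_2>0$, the derivative of $t+\psi\vartheta$ vanishes at $t_*$ while that of $1+\phi\vartheta/t$ is negative, so $\Lambda'(t_*)<0$. The case $\theta_2=0$ is immediate.
\end{proof}

We shall see that $\Lambda(t_c)=\up$. Let $\lambda_1\geqslant\lambda_2\geqslant\dots$ be the eigenvalues of $M$. A law is called \emph{lattice} if it is carried by a set $h(\alpha+\Z)$ with $h>0$. We always take the largest possible $h$. We begin with the case where no arithmetic is involved.

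\begin{theorem}\label{thm:nonlattice}
Let $t_1^0\geqslant t_2^0\geqslant t_3^0$ be the squared singular values of
\begin{equation}\label{eq:B0}
B^0=\begin{pmatrix}
a_1&0&\frac{a_2}{2}\eta_w\\[2pt]
0&0&\frac{a_2}{2}\sqrt{\kappa_w-\eta_w^2}\\[2pt]
\frac{a_2}{2}\eta_x&\frac{a_2}{2}\sqrt{\kappa_x-\eta_x^2}&\frac{a_3}{6}\eta_w\eta_x
\end{pmatrix},
\end{equation}
and let $t_k^0=0$ for $k>3$. If at least one of $W_{11}$, $X_{11}$ is not lattice, then for every fixed $k$,
\begin{equation}\label{eq:fourmoment}
\lambda_k\longrightarrow\Lambda(t_k^0\vee t_c)\quad\text{in probability.}
\end{equation}
\end{theorem}

\begin{remark}
If $\eta_w=\eta_x=0$, the squared singular values of $B^0$ are $\theta_2$, $\theta_3\kappa_w$ and $\theta_3\kappa_x$. The first is below $t_c$, and the other two are the kurtosis spikes of \cite{BP2}. With $\theta_1=1$, $\theta_2=0$ and $k=1$, we recover the explicit formula of that paper. Theorem \ref{thm:nonlattice} also confirms the position conjectured there for the second outlier, obtained for Gaussian entries in \cite{CWKM}.
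\end{remark}

We now turn to the \emph{lattice case}, where $W_{11}\in h_w(\alpha_w+\Z)$ and $X_{11}\in h_x(\alpha_x+\Z)$. Let $h=h_wh_x$ and $\T=\R/\Z$. To a row $w$ of $W$ and a column $x$ of $X$ we attach the phases
\[
U(w)=\alpha_x\sum_{l=1}^n\Big(\frac{w_l}{h_w}-\alpha_w\Big)\in\T,\qquad
V(x)=\alpha_w\sum_{l=1}^n\Big(\frac{x_l}{h_x}-\alpha_x\Big)\in\T .
\]
We write $U_i$ and $V_j$ for the phases of the $i$-th row $w_i$ and of the $j$-th column $x_j$. The summands above are integers. Hence $U$ and $V$ lie in the closed subgroups $G_U$ and $G_V$ of $\T$ generated by $\alpha_x$ and $\alpha_w$ respectively, and
\begin{equation}\label{eq:congruence}
\frac{w\cdot x}{h}\equiv n\alpha_w\alpha_x+U(w)+V(x)\pmod 1 .
\end{equation}
Each of the two groups is finite or equal to $\T$, and we equip it with its Haar probability measure. The \emph{arithmetic profile} of $f$ is the function on $\T$ given by
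\begin{equation}\label{eq:Psi}
\Psi_n(\tau)=h\sum_{z\in\Z}(f\varphi)\Big(\frac{h}{\sqrt n}\,(z+\tau+n\alpha_w\alpha_x)\Big).
\end{equation}
It is $\sqrt n$ times the error in a Riemann sum for $\int f\varphi=0$. Its mean on $\T$ is zero and its variation is at most $h\TV(f\varphi)$, so it is bounded uniformly in $n$.

Identifying $\R$ with the constant functions, we regard $B^0$ as an operator from $\R^2\oplus L^2(G_V)$ to $\R^2\oplus L^2(G_U)$ which vanishes on functions of mean zero. For a bounded function $\Psi$ on $\T$, we define
\begin{equation}\label{eq:B}
B[\Psi]=B^0+(0\oplus\mathcal A_\Psi),\qquad (\mathcal A_\Psi g)(u)=\int_{G_V}\Psi(u+v)g(v)\dd v .
\end{equation}
Let $t_1[\Psi]\geqslant t_2[\Psi]\geqslant\dots$ be the squared singular values of this compact operator, completed by zeros. Here is the main result.

\begin{theorem}\label{thm:lattice}
In the lattice case, for every fixed $k$,
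\[
\lambda_k-\Lambda\big(t_k[\Psi_n]\vee t_c\big)\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

The operator can be diagonalized when $G_U=G_V=G$, for instance when $W_{11}$ and $X_{11}$ have the same law. Write $\ee(\tau)=e^{2\pi\ii\tau}$ and
\[
c_k[\Psi]=\int_G\Psi(\tau)\ee(-k\tau)\dd\tau ,
\]
where $k\in\Z$ if $G=\T$, and $k\in\Z/q\Z$ if $|G|=q$. Then $\mathcal A_\Psi$ maps $\ee(-k\,\cdot)$ to $c_k\ee(k\,\cdot)$. The singular values of $B[\Psi]$ are therefore the $|c_k|$ for $k\neq0$, together with those of the matrix \eqref{eq:B0} with $c_0$ added to its lower right entry. The next theorem shows that the outliers of the first kind carry the phases.

\begin{theorem}\label{thm:vectors}
Suppose that $G_U=G_V$, that $k\neq0$, and that $|c_k[\Psi_n]|^2\to t>t_c$ along a sequence of values of $n$. Let $\Pi$ and $\Pi'$ be the spectral projections of $\frac1mYY^\top$ and $\frac1mY^\top Y$ on a fixed open interval containing $\Lambda(t)$, with closure in $(\up,\infty)$. Let $\mathbf a_k=n_1^{-1/2}(\ee(kU_i))_{i}$ and $\mathbf b_k=m^{-1/2}(\ee(kV_j))_{j}$. Then along that sequence, in probability,
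\[
\|\Pi\mathbf a_k\|^2\longrightarrow\frac{\psi t\Lambda'(t)}{t+\phi\vartheta(t)},\qquad
\|\Pi'\mathbf b_k\|^2\longrightarrow\frac{\psi t\Lambda'(t)}{t+\psi\vartheta(t)} .
\]
\end{theorem}

To see the role of the jumps, suppose that $f(y)=(1-\beta)f(y-)+\beta f(y+)$ for all $y$, with a fixed $\beta\in[0,1]$. Let $\saw(s)=s-\lfloor s\rfloor-\frac12$ for $s\notin\Z$, and $\saw(s)=\beta-\frac12$ for $s\in\Z$. The Euler--Maclaurin formula of order one reads
\begin{equation}\label{eq:saw}
\Psi_n(\tau)=h\int_\R\saw\Big(\frac{y\sqrt n}{h}-n\alpha_w\alpha_x-\tau\Big)\dd(f\varphi)(y).
\end{equation}
The absolutely continuous part of $\mathrm d(f\varphi)$ contributes $o(1)$, by Lemma \ref{lem:rajchman} below. A jump of size $J$ at $y$ contributes a sawtooth of height $hJ\varphi(y)$, whose phase moves with $n$. We give two examples.

\begin{corollary}\label{cor:binary}
Let $W$ and $X$ be $n\times n$ matrices of uniform signs, and let $f(y)=\sign(y)-\sqrt{2/\pi}\,y$ with $\sign(0)=0$. Then \eqref{eq:example} holds in probability. Along odd $n$, a leading unit eigenvector $\mathbf v$ of $Y^\top Y$ satisfies
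\[
\frac1n\Big(\sum_{j}\mathbf v_j\prod_{l=1}^nX_{lj}\Big)^2\longrightarrow 2-\frac\pi2\quad\text{in probability.}
\]
\end{corollary}

\begin{corollary}\label{cor:bernoulli}
Let $f=1$ on $[0,\infty)$ and $f=-1$ on $(-\infty,0)$. Let the entries of $W$ and $X$ be Bernoulli$(p)$ variables, centered and normalized. Set
\[
t(p)=\frac{1}{2\pi\,p^2(1-p)^2\,D(p)^2},\qquad
D(p)=\begin{cases}q\sin(\pi/q)&\text{if $p$ is rational with reduced denominator }q,\\ \pi&\text{if $p$ is irrational.}\end{cases}
\]
\begin{enumerate}
\item For every $p\in(0,1)$, $\lambda_2\to\Lambda(t(p)\vee t_c)$ in probability. If $\frac1{10}\leqslant p\leqslant\frac16$, then $\lambda_1$ has the same limit.
\item If $p$ is irrational, every $\lambda_k$ converges. The number of limits larger than $\up$ differs by at most $2$ from $\sqrt{2/(\pi^3t_c)}\,/(p(1-p))$.
\end{enumerate}
\end{corollary}

The threshold $t_c$ does not depend on $p$. So for any shape of the network, the number of outliers is unbounded as $p\to0$. Moreover $q\sin(\pi/q)$ increases strictly to $\pi$. On the set where $2\pi^3p^2(1-p)^2t_c<1$, which contains all small $p$, the limit in the first statement is thus \emph{discontinuous at every rational and continuous at every irrational}. This set contains $[\frac1{10},\frac16]$ when $\phi$ and $\psi$ are small, because $t_c$ is then close to $\theta_2=2/\pi$.

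Our last result identifies the exact regularity under which four moments suffice. A finite signed measure is called a \emph{Rajchman measure} if its Fourier transform vanishes at infinity \cite{Lyo}.

\begin{theorem}\label{thm:criterion}
Fix $\phi$ and $\psi$, and suppose that $f(y)=\frac12(f(y-)+f(y+))$ for all $y$. Then \eqref{eq:fourmoment} holds for all $k$ and all laws of the entries if and only if $\mathrm d(f\varphi)$ is a Rajchman measure. If it is not, \eqref{eq:fourmoment} already fails for $k=1$ and a three-point law with zero third moment.
\end{theorem}

\begin{remark}
The condition holds if $f$ is locally absolutely continuous, as the centered ReLU is. It fails if $f$ has a jump, by Wiener's theorem. Continuity is not enough: the Cantor measure is not a Rajchman measure, so the centered Cantor function also creates arithmetic outliers.
\end{remark}

We do not study the fluctuations of the outliers, nor eigenvalues in the gaps of $\mu$. The proof does not use the high moment method of \cite{BP2}. It has three steps.

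\paragraph{\normalfont\itshape Splitting the frequencies.} We cut the Fourier transform of $f$ at a level $L$ which is larger than any power of $\log n$ and smaller than any power of $n$.

\paragraph{\normalfont\itshape High frequencies.} We show that the high part of $f$, seen as an integral kernel in $(w,x)$, equals $n^{-1/2}\Psi_n(U+V)$ up to $o(n^{-1/2})$ in operator norm. Passing from the kernel to the random matrix costs a logarithm. The size of $L$ absorbs this loss.

\paragraph{\normalfont\itshape Low frequencies.} The low part has derivatives of size $n^{o(1)}$, which is enough for quadratic forms to concentrate. We can then apply the spiked covariance theorem of \cite{WWF} twice, once in $W$ and once in $X$.

\section{Preliminary steps}\label{sec:prelim}

\subsection{Notation}
Outside the lattice case we set $U=V=0$, $G_U=G_V=\{0\}$ and $\Psi_n=0$. Theorem \ref{thm:nonlattice} then has the same form as Theorem \ref{thm:lattice}, and we prove them together.

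We write $\ell=\log n$ and $\hat F(\xi)=\int F(y)e^{-\ii\xi y}\dd y$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. We write $Z\prec a$, or $Z=O_\prec(a)$, if $\mathbb P(|Z|>n^\varepsilon a)$ is negligible for every $\varepsilon>0$, uniformly in the parameters involved. If each moment of $Z/a$ grows at most polynomially, this is equivalent to $\|Z\|_{L^p}=O(n^\varepsilon a)$ for all $p$ and $\varepsilon$. We use two elementary inequalities:
\begin{equation}\label{eq:koksma}
\Big|\delta\sum_{z\in\Z}F(y+\delta z)-\int F\Big|\leqslant\delta\TV(F),\qquad
\Big|\int F\dd(P-P')\Big|\leqslant\TV(F)\sup_I|P(I)-P'(I)| .
\end{equation}
In the second, $P$ and $P'$ are probability measures on $\R$ or $\T$, and $I$ ranges over intervals.

\subsection{Splitting $f$ into low and high frequencies}
Truncating the products $W_{il}X_{lj}$ at $n^{1/4}$ and using Bernstein's inequality, we see that all the entries of $WX/\sqrt n$ lie in $[-\ell,\ell]$, except with negligible probability. We may thus replace $f$ by $f_0=f\one_{[-\ell,\ell]}$ in \eqref{eq:model}. Let $\mathsf v$ be the Stieltjes measure of the variation function of $f_0$. By \eqref{eq:assumf},
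\[
|f_0(b)-f_0(a)|\leqslant\mathsf v([a,b]),\qquad \mathsf v(\R)\leqslant\ell^C,\qquad\int\varphi\dd\mathsf v\leqslant C .
\]
Fix a real even Schwartz function $\chi$ with $\one_{[-1,1]}\leqslant\hat\chi\leqslant\one_{[-2,2]}$, and let $\chi_T(y)=T\chi(Ty)$. We define
\[
L=\exp\sqrt{\log n},\qquad f_s=f_0*\chi_L,\qquad r=f_0-f_s .
\]
The function $\omega(y)=C\big(y^{-2}\sin^2y+(y-\frac\pi2)^{-2}\cos^2y\big)$ is comparable to $(1+y^2)^{-1}$, and $\hat\omega$ is supported in $[-2,2]$. For $C$ large, it dominates $\int_{|u|\geqslant|y|}|\chi(u)|\dd u$. Hence, by Fubini's theorem, for all $y$ and $T$,
\begin{equation}\label{eq:majorant}
|f_0-f_0*\chi_T|(y)\leqslant\int|\chi(u)|\,\mathsf v\Big(\Big[y-\frac{|u|}T,y+\frac{|u|}T\Big]\Big)\dd u\leqslant R_T(y):=\int\omega(T(y-y'))\dd\mathsf v(y').
\end{equation}
In particular,
\begin{equation}\label{eq:r}
\|r\|_{L^1}\leqslant\ell^C/L,\qquad \|r\|_\infty+\TV(r)\leqslant\ell^C,\qquad \hat r=0\text{ on }[-L,L].
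\end{equation}
On the other hand, $\hat f_s$ is bounded by $\ell^C$ and supported in $[-2L,2L]$, so $\|f_s^{(j)}\|_\infty\prec1$ for each $j$. By \eqref{eq:r} and Plancherel's formula, $\int rH_j\varphi$ is negligible. Therefore
\begin{equation}\label{eq:hermite}
\E f_s^{(j)}(\mathcal N)-a_j\ \text{ is negligible for each }j\geqslant0,\qquad \E f_s(\mathcal N)^2\to\theta_1 .
\end{equation}

\subsection{Reminders on spiked covariance matrices}
A random vector $g\in\R^d$, with $d$ of order $n$, is called \emph{regular} if $\Sigma=\E gg^\top$ has bounded norm, if each moment of $\|g\|$ grows at most polynomially, and if
\begin{equation}\label{eq:regular}
y\cdot g\prec\|y\|,\qquad g^\top Ag-\Tr A\Sigma\prec\|A\|_F
\end{equation}
uniformly in the deterministic vector $y$ and matrix $A$. The first bound implies $\|Ag\|\prec\|A\|_F$, and hence $g^\top Ag'\prec\|A\|_F$ for an independent copy $g'$. It also shows that
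\begin{equation}\label{eq:stable}
\text{\eqref{eq:regular} is preserved when $g$ is replaced by $g+\zeta u$,}
\end{equation}
where $u$ is deterministic with bounded norm and $\zeta$ is any real random variable with bounded moments. Indeed, the new terms in the quadratic form are $O_\prec(\|A\|)$.

We say that $\Sigma$ \emph{has bulk} $\nu_0$, a law with compact support in $(0,\infty)$, if its spectral distribution converges to $\nu_0$ and all but a bounded number of its eigenvalues are within $o(1)$ of the support of $\nu_0$. Let $S=\frac1N\sum_{j\leqslant N}g_jg_j^\top$ be formed from independent copies of $g$, with $d/N\to c\in(0,\infty)$. To the right of the support of $\nu_0$, consider the strictly convex function
\[
Z(\sigma)=\sigma\Big(1+c\int\frac{y}{\sigma-y}\dd\nu_0(y)\Big).
\]
We assume that it has a critical point $\sigma_c$. Then $Z(\sigma_c)$ is the right edge of the associated deformed Marchenko--Pastur law \cite{SC}. The following is the part of the general theorem of \cite{WWF} on nonlinear spiked covariance models which concerns eigenvalues beyond this edge.

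\begin{theorem}[\cite{WWF}]\label{thm:WWF}
Let $g$ be centered and regular, with $\|g\|\leqslant n^C$, and let $\Sigma$ have bulk $\nu_0$. Suppose that its exceptional eigenvalues converge to distinct positive numbers $\sigma_1,\dots,\sigma_K$ outside the support of $\nu_0$, with unit eigenvectors $v_1,\dots,v_K$. Then the spectral distribution of $S$ converges to the deformed Marchenko--Pastur law. For small $\varepsilon>0$, with probability tending to one, the eigenvalues of $S$ above $Z(\sigma_c)+\varepsilon$ are in bijection with the $\sigma_k>\sigma_c$. The one attached to $\sigma_k$ converges in probability to $Z(\sigma_k)$, and its unit eigenvector $\hat v_k$ satisfies
\[
(y\cdot\hat v_k)^2-\frac{\sigma_kZ'(\sigma_k)}{Z(\sigma_k)}(y\cdot v_k)^2\longrightarrow0
\]
in probability, for deterministic unit vectors $y$.
\end{theorem}

Our spikes have multiplicities, so we use the following form of this result.

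\begin{corollary}\label{cor:WWF}
Let $g$ be regular and let $\Sigma$ have bulk $\nu_0$. Let $F$ be continuous and vanish on $(-\infty,Z(\sigma_c)]$. Put $\tilde F(\sigma)=F(Z(\sigma))\,\sigma Z'(\sigma)/Z(\sigma)$ for $\sigma>\sigma_c$, and $\tilde F(\sigma)=0$ otherwise. Then for fixed $k$ and deterministic unit vectors $y\in\mathbb C^d$, in probability,
\[
\lambda_k(S)-Z(\lambda_k(\Sigma)\vee\sigma_c)\to0,\qquad y^*F(S)y-y^*\tilde F(\Sigma)y\to0 .
\]
\end{corollary}
\begin{proof}
Both claims are immediate under the hypotheses of Theorem \ref{thm:WWF}. In general, pass to a subsequence along which the exceptional eigenvalues converge. Let $v_1,\dots,v_K$ be the eigenvectors of those whose limit is outside the support of $\nu_0$. Put
\[
g'=\epsilon_0\,g\,\one_{\|g\|\leqslant n}+\sum_{k\leqslant K}\beta_k\epsilon_kv_k ,
\]
where the $\epsilon_k$ are independent uniform signs and the $\beta_k$ are small constants. This vector is centered, and it is regular by \eqref{eq:stable}. Its covariance is $\Sigma+\sum\beta_k^2v_kv_k^\top$ up to a negligible error. For generic small $\beta$, Theorem \ref{thm:WWF} applies to $g'$. The signs $\epsilon_0$ do not change $S$, and with probability tending to one neither does the truncation. The last sum changes the $d\times N$ data matrix by $O(|\beta|\sqrt N)$ in norm. All the quantities in the statement are uniformly continuous in $S$ and $\Sigma$ on bounded sets, so it remains to let $\beta\to0$.
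\end{proof}

\section{Contribution of the high frequencies of $f$}\label{sec:high}

This section is where the arithmetic enters. Its purpose is the following estimate.

\begin{proposition}\label{prop:high}
In probability,
\[
\frac1{\sqrt m}\Big\|\,r\Big(\frac{WX}{\sqrt n}\Big)-\frac1{\sqrt n}\big(\Psi_n(U_i+V_j)\big)_{i,j}\Big\|\longrightarrow0 .
\]
\end{proposition}

A bounded kernel $K(w,x)$ defines an integral operator from $L^2$ of the law of a column of $X$ to $L^2$ of the law of a row of $W$. We denote its norm by $\|K\|_\op$. We first study the kernels $E_\xi(w,x)=e^{\ii\xi\,w\cdot x/\sqrt n}$.

\begin{lemma}\label{lem:fourier}
\emph{(a)} For $|\xi|\leqslant\ell$, we have $\|E_\xi-e^{-\xi^2/2}\|_\op\leqslant C\ell^3/\sqrt n$.

\emph{(b)} Let $A=\pi/h$ in the lattice case, and let $A>0$ be arbitrary otherwise. There is $c_A>0$ such that $\|E_\xi\|_\op\leqslant e^{-c_A\xi^2}$ for $|\xi|\leqslant A\sqrt n$.
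\end{lemma}
\begin{proof}
Let $s=\xi/\sqrt n$. Then $E_\xi=\mathcal K^{\otimes n}$, where $\mathcal K$ is the operator with kernel $e^{\ii swx}$ in one coordinate.

(a) The kernel $e^{\ii swx}-1$ has Hilbert--Schmidt norm at most $|s|$. So the first two singular values of $\mathcal K$ satisfy $1-|s|\leqslant s_1\leqslant1$ and $s_2\leqslant|s|$. Since the entries are centered, $\mathcal K\one-\one$ and $\mathcal K^*\one-\one$ have norm $O(s^2)$. Let $u,v$ be unit vectors with $\mathcal Kv=s_1u$ and $\mathcal K^*u=s_1v$, and let $P$ be the projection on functions of mean zero. Then
\[
s_1\|Pu\|\leqslant Cs^2+|s|\,\|Pv\|,\qquad s_1\|Pv\|\leqslant Cs^2+|s|\,\|Pu\| ,
\]
so $\|Pu\|+\|Pv\|=O(s^2)$. Hence $u^{\otimes n}$ and $v^{\otimes n}$ are within $O(\sqrt n s^2)$ of constant functions. Moreover, $\mathcal K^{\otimes n}$ is within $s_2$ of the rank one operator $s_1^nu^{\otimes n}(v^{\otimes n})^*$. It follows that $E_\xi$ is within $O(|s|+\sqrt ns^2)$ of its compression to the constants. This compression is the constant kernel $(\E e^{\ii sW_{11}X_{11}})^n=e^{-\xi^2/2}+O(n|s|^3)$.

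(b) Let $\mathcal D=(W_{11}-W_{11}')(X_{11}-X_{11}')$, where the primes denote independent copies. Then
\[
\|\mathcal K\|^4\leqslant\Tr(\mathcal K\mathcal K^*)^2=\E\cos(s\mathcal D).
\]
The right side is continuous, and it equals $1-2s^2+O(s^4)$ near zero. Let $\Gamma_w$ and $\Gamma_x$ be the closed subgroups of $\R$ generated by the differences of points in the supports of $W_{11}$ and of $X_{11}$. If $\E\cos(s\mathcal D)=1$, then $s\,ab\in2\pi\Z$ for all $a\in\Gamma_w$ and $b\in\Gamma_x$. In the lattice case these groups are $h_w\Z$ and $h_x\Z$, so $s\in(2\pi/h)\Z$. Otherwise one of them is $\R$ and the other is nonzero, so $s=0$. In both cases, $\E\cos(s\mathcal D)\leqslant e^{-4c_As^2}$ on $[-A,A]$ for some $c_A>0$.
\end{proof}

Let $\Omega$ be the set of $y\in\R^n$ such that
\[
\tfrac12n\leqslant\|y\|^2\leqslant2n,\qquad \sum_l|y_l|^3\leqslant C_0n,\qquad \Big|\sum_ly_l\Big|\leqslant n^{2/3}.
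\]
For $C_0$ large, all the rows of $W$ and all the columns of $X$ are in $\Omega$, except with negligible probability. The next lemma is the operator form of Esseen's expansion.

\begin{lemma}\label{lem:esseen}
The kernel
\[
K(w,x)=\Big[r\Big(\frac{w\cdot x}{\sqrt n}\Big)-\frac1{\sqrt n}\Psi_n(U(w)+V(x))\Big]\one_\Omega(w)\one_\Omega(x)
\]
satisfies $\sqrt n\,\|K\|_\op\to0$.
\end{lemma}
\begin{proof}
Multiplying a kernel by $\one_\Omega(w)$ or $\one_\Omega(x)$ does not increase its norm.

\emph{The lattice case.} Let $\delta=h/\sqrt n$ and $\mathcal L_\tau=\delta(\tau+n\alpha_w\alpha_x+\Z)$. By \eqref{eq:congruence}, $w\cdot x/\sqrt n$ belongs to $\mathcal L_{U+V}$. Fourier inversion on this lattice gives
\begin{equation}\label{eq:inversion}
r\Big(\frac{w\cdot x}{\sqrt n}\Big)=\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\hat r_{U+V}(\xi)\,E_\xi(w,x)\dd\xi,\qquad
\hat r_\tau(\xi):=\delta\sum_{y\in\mathcal L_\tau}r(y)e^{-\ii\xi y}.
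\end{equation}
By \eqref{eq:koksma} and \eqref{eq:r}, we have $|\hat r_\tau(\xi)|\leqslant\ell^C$ for all $\xi$. For $|\xi|\leqslant\ell$, the number $\hat r_\tau(\xi)$ is a Riemann sum for $\hat r(\xi)=0$, so
\begin{equation}\label{eq:alias}
|\hat r_\tau(\xi)|\leqslant\delta\big(\TV(r)+|\xi|\,\|r\|_{L^1}\big)\leqslant\ell^C/\sqrt n .
\end{equation}

The phase $U(w)$ is a function of $\sum_lw_l$, which lies in a translate of $h_w\Z$. It therefore takes $O(n^{2/3})$ values on $\Omega$. On a level set $\{U=u\}$, multiplying a kernel by a function $F(U+V)$ amounts to composing it with multiplication by $F(u+V(x))$. Summing the squared norms over the level sets, we get, for every kernel $K'$,
\begin{equation}\label{eq:schur}
\|\one_\Omega(w)F(U+V)K'\|_\op\leqslant Cn^{1/3}\|F\|_\infty\|K'\|_\op .
\end{equation}

By \eqref{eq:schur} and Lemma \ref{lem:fourier}(b), the range $|\xi|>\ell$ gives a negligible contribution to \eqref{eq:inversion}. In the range $|\xi|\leqslant\ell$, we replace $E_\xi$ by $e^{-\xi^2/2}$. By \eqref{eq:alias}, \eqref{eq:schur} and Lemma \ref{lem:fourier}(a), the error has norm at most $\ell^Cn^{1/3-1}=o(n^{-1/2})$. We then extend the integral to $\R$ at a negligible cost. What remains is the value at $\tau=U+V$ of
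\[
\frac1{2\pi}\int_\R\hat r_\tau(\xi)e^{-\xi^2/2}\dd\xi=\delta\sum_{y\in\mathcal L_\tau}(r\varphi)(y)
=\frac{\Psi_n(\tau)}{\sqrt n}-\delta\sum_{y\in\mathcal L_\tau}\big((f-f_0)\varphi\big)(y)-\delta\sum_{y\in\mathcal L_\tau}(f_s\varphi)(y).
\]
The sum containing $f-f_0$ is negligible, since it only involves $|y|>\ell$. By Poisson summation, the last term is at most $\sum_{k\in\Z}|\widehat{f_s\varphi}(2\pi k/\delta)|$ in absolute value. The term $k=0$ is negligible by \eqref{eq:hermite}. The others are $O(e^{-cnk^2})$, because $\hat f_s$ is supported in $[-2L,2L]$. These bounds are uniform in $\tau$, and the lattice case follows.

\emph{The other case.} Fix $A>0$ and let $T=A\sqrt n$. Write $r=r_1+r_2$ with $r_1=f_0*\chi_T-f_s$. The function $\hat r_1$ is bounded by $\ell^C$ and supported in $L\leqslant|\xi|\leqslant2T$. By Lemma \ref{lem:fourier}(b), the kernel $r_1(w\cdot x/\sqrt n)=\frac1{2\pi}\int\hat r_1(\xi)E_\xi\dd\xi$ has negligible norm.

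By \eqref{eq:majorant}, we have $|r_2|\leqslant R_T$ pointwise, so the norm of the kernel of $r_2$ is at most that of $R_T$. The function $\hat R_T$ is bounded by $\ell^C/T$ and supported in $[-2T,2T]$. Both parts of Lemma \ref{lem:fourier} then give
\[
\Big\|R_T\Big(\frac{w\cdot x}{\sqrt n}\Big)\Big\|_\op\leqslant\int R_T\varphi+O\Big(\frac{\ell^C}n\Big).
\]
Finally, since $|\varphi(y+u/T)-\varphi(y)|\leqslant C|u/T|^{1/2}$,
\[
\int R_T\varphi=\frac1T\iint\omega(u)\varphi\Big(y+\frac uT\Big)\dd u\dd\mathsf v(y)\leqslant\frac CT\Big(\int\varphi\dd\mathsf v+\frac{\ell^C}{\sqrt T}\Big).
\]
Thus $\limsup\sqrt n\|K\|_\op\leqslant C/A$ with $C$ independent of $A$, and $A$ is arbitrary.
\end{proof}

We now pass from kernels to matrices.

\begin{lemma}\label{lem:sampling}
Let $K$ be a real kernel with $|K|\leqslant b$, $\sup_w\E_xK^2\leqslant a$ and $\sup_x\E_wK^2\leqslant a$. Then
\[
\frac1m\E\big\|(K(w_i,x_j))_{i,j}\big\|^2\leqslant C\Big(n\|K\|_\op^2+a\ell+\frac{b^2\ell^2}{n}\Big).
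\]
\end{lemma}
\begin{proof}
We use Rudelson's inequality \cite{Rud}: for independent bounded vectors $y_1,\dots,y_N$ in a Hilbert space,
\[
\E\Big\|\sum_jy_jy_j^*\Big\|\leqslant2\Big\|\sum_j\E y_jy_j^*\Big\|+C\log(2N)\,\E\max_j\|y_j\|^2 .
\]
The ambient dimension does not appear because, after symmetrization, one works in the span of the $y_j$.

Apply this to the columns $y_j$ of our matrix, conditionally on $W$. Then $\sum_j\E_Xy_jy_j^*=m\Gamma$, where $\Gamma$ is the Gram matrix of the functions $K(w_i,\cdot)$. A second application, to these functions, gives $\E\|\Gamma\|\leqslant2n_1\|K\|_\op^2+Ca\ell$. Given $x_j$, the variable $\|y_j\|^2/b^2$ is a sum of $n_1$ independent variables in $[0,1]$, so $\E\exp(\|y_j\|^2/b^2)\leqslant\exp(2n_1a/b^2)$. Hence $\E\max_j\|y_j\|^2\leqslant2n_1a+b^2\log m$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
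Let $K$ be the kernel of Lemma \ref{lem:esseen}. It is bounded by $b=\ell^C$. For $w\in\Omega$, the Berry--Esseen theorem, \eqref{eq:koksma} and \eqref{eq:r} give
\[
\E_x\,r\Big(\frac{w\cdot x}{\sqrt n}\Big)^2\leqslant C\int r^2+\frac{C\TV(r^2)}{\sqrt n}\leqslant\frac{\ell^C}L .
\]
The same holds with $w$ and $x$ exchanged. So Lemma \ref{lem:sampling} applies with $a=\ell^C/L$, and its three terms tend to zero.
\end{proof}

\section{Behavior of the largest eigenvalues for the smoothed model}\label{sec:low}

In this section, $Q$ is a fixed real trigonometric polynomial on $\T$, and
\[
Y_Q=f_s\Big(\frac{WX}{\sqrt n}\Big)+\frac1{\sqrt n}\big(Q(U_i+V_j)\big)_{i,j},\qquad M_Q=\frac1mY_QY_Q^\top .
\]

\begin{proposition}\label{prop:low}
We have $\Lambda(t_c)=\up$, and $\lambda_k(M_Q)\to\Lambda(t_k[Q]\vee t_c)$ in probability for every fixed $k$. Suppose moreover that $G_U=G_V$ and that $t=|c_k[Q]|^2>t_c$ for some $k\neq0$. Then for every continuous $F$ vanishing on $(-\infty,\up]$, in probability,
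\begin{equation}\label{eq:overlapQ}
\mathbf a_k^*F(M_Q)\mathbf a_k\longrightarrow F(\Lambda(t))\,\frac{\psi t\Lambda'(t)}{t+\phi\vartheta(t)} .
\end{equation}
\end{proposition}

Given $W$, the columns of $Y_Q$ are independent copies of the vector $g$ with entries
\[
g_i=f_s(y_i)+n^{-1/2}Q(U_i+V(x)),\qquad y_i=w_i\cdot x/\sqrt n .
\]
We first compute $\Sigma=\E_xgg^\top$, in the manner of El Karoui's linearization of kernel matrices \cite{EK}. Let $\mathbf e=n^{-1/2}(1,\dots,1)\in\R^n$ and
\[
\zeta_1(w)=w\cdot\mathbf e,\qquad\zeta_2(w)=\frac{\|w\|^2-n}{\sqrt n},\qquad b(w)=\frac{a_2}2\zeta_2(w)+\frac{a_3}6\eta_w\eta_x .
\]
Let $\mathcal H\subset L^2(G_V)$ be the space of real trigonometric polynomials of degree at most that of $Q$. We set
\[
\Phi(w)=\Big(a_1w+\frac{a_2}2\eta_x\mathbf e,\ \ \frac{a_2}2\sqrt{\kappa_x-\eta_x^2},\ \ b(w)+Q(U(w)+\cdot)\Big)\in\R^n\oplus\R\oplus\mathcal H ,
\]
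and we denote by $\mathbf\Phi$ the matrix with rows $\Phi(w_i)$.

\begin{lemma}\label{lem:Sigma}
In probability, $\|\Sigma-(\theta_1-\theta_2)I-\frac1n\mathbf\Phi\mathbf\Phi^\top\|\to0$.
\end{lemma}
\begin{proof}
We write $f_s(y)=\frac1{2\pi}\int\hat f_s(\xi)e^{\ii\xi y}\dd\xi$, and recall that $\|\hat f_s\|_{L^1}\prec1$. All the expansions below are uniform in $z=\ii\xi$ and $z'=\ii\xi'$ with $|\xi|,|\xi'|\leqslant4L$. We work on the event $\max|W_{il}|\leqslant n^{1/4}$, whose complement has negligible probability. On this event we may use, in each coordinate, the expansion
\[
\log\E e^{sX_{11}}=\frac{s^2}2+\eta_x\frac{s^3}6+(\kappa_x-2)\frac{s^4}{24}+O(|s|^5)\qquad(s\text{ small and imaginary}).
\]
It gives
\[
\E_xe^{zy_i}=e^{z^2/2}\Big(1+\frac1{\sqrt n}\Big(\frac{z^2}2\zeta_2(w_i)+\frac{z^3}6\eta_w\eta_x\Big)+O_\prec(n^{-1})\Big).
\]
We integrate this against the Fourier transforms of $f_s$, of its derivatives and of $f_s^2$. With \eqref{eq:hermite}, we obtain
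\begin{equation}\label{eq:means}
\begin{gathered}
\E_xf_s(y_i)=n^{-1/2}b(w_i)+O_\prec(n^{-1}),\qquad \E_xf_s^{(k)}(y_i)=a_k+O_\prec(n^{-1/2}),\\
\E_xf_s(y_i)^2=\theta_1+o(1)+O_\prec(n^{-1/2}).
\end{gathered}
\end{equation}

Let $\rho_{ij}=w_i\cdot w_j/n$ and $\tau_{ij}=n^{-3/2}\sum_lW_{il}^2W_{jl}$. For $i\neq j$, we have $\rho_{ij}\prec n^{-1/2}$ and $\tau_{ij}\prec n^{-1}$. We also have $\sum_lW_{il}^3W_{jl}\prec\sqrt n$ and $\sum_lW_{il}^2W_{jl}^2=n+O_\prec(\sqrt n)$. The same expansion therefore yields
\[
\frac{\E_xe^{zy_i+z'y_j}}{\E_xe^{zy_i}\,\E_xe^{z'y_j}}-1=zz'\rho_{ij}+\frac{\eta_x}2\big(z^2z'\tau_{ij}+zz'^2\tau_{ji}\big)+z^2z'^2\Big(\frac{\rho_{ij}^2}2+\frac{\kappa_x-2}{4n}\Big)+O_\prec(n^{-3/2}).
\]
Let $\mathcal C$ be the covariance matrix of $(f_s(y_i))_i$ given $W$. We conclude that for $i\neq j$,
\begin{equation}\label{eq:cov}
\mathcal C_{ij}=\rho_{ij}\,\E_xf_s'(y_i)\,\E_xf_s'(y_j)+\frac{a_1a_2\eta_x}2(\tau_{ij}+\tau_{ji})+a_2^2\Big(\frac{\rho_{ij}^2}2+\frac{\kappa_x-2}{4n}\Big)+O_\prec(n^{-3/2}).
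\end{equation}

We now simplify \eqref{eq:cov} up to matrices whose norm tends to zero in probability. The remainder has Frobenius norm $O_\prec(n^{-1/2})$. Since $\|W\|=O(\sqrt n)$ with probability tending to one, the first term gives $\theta_2(WW^\top/n-I)$. The matrix $(W_{il}^2-1)$ also has norm $O(\sqrt n)$, and $\tau_{ii}\prec n^{-1/2}$. So $\tau_{ij}$ can be replaced by $\zeta_1(w_j)/n$. Next, $\rho_{ij}^2=1/n+\Xi_{ij}+O_\prec(n^{-3/2})$, where
\[
\Xi_{ij}=\one_{i\neq j}\,\frac2{n^2}\sum_{l<l'}W_{il}W_{il'}W_{jl}W_{jl'} .
\]
In $\E\Tr\Xi^4$, a cycle with four distinct indices contributes $16n^{-8}\binom n2$. Each of the $O(n^3)$ other cycles contributes at most $\E\Xi_{12}^4=O(n^{-4})$. Thus $\E\Tr\Xi^4=O(1/n)$, and $\Xi$ can be dropped. With \eqref{eq:means} for the diagonal, $\mathcal C$ is equivalent to the matrix with entries
\[
(\theta_1-\theta_2)\one_{i=j}+\frac1n\Big(\theta_2\,w_i\cdot w_j+\frac{a_1a_2\eta_x}2\big(\zeta_1(w_i)+\zeta_1(w_j)\big)+\frac{a_2^2\kappa_x}4\Big).
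\]
The bracket is the scalar product of the first two components of $\Phi(w_i)$ and $\Phi(w_j)$.

It remains to add the means and the terms containing $Q$. Let $\ee(k\,\cdot)$ be a nontrivial character of $G_V$, so that $k\alpha_w\notin\Z$. Since $h_x$ is maximal, $|\E\,\ee(k\alpha_wX_{11}/h_x)|<1$. Hence $\E_x[e^{zy_i}\ee(kV)]$ is a product of $n$ factors of modulus at most $1-c$. Up to negligible errors, we may thus replace $V$ by an independent Haar variable in $\Sigma$. With \eqref{eq:means}, this gives
\[
\Sigma_{ij}=\mathcal C_{ij}+\frac1n\int_{G_V}\big(b(w_i)+Q(U_i+v)\big)\big(b(w_j)+Q(U_j+v)\big)\dd v+O_\prec(n^{-3/2}).
\]
The integral is the scalar product of the third components.
\end{proof}

\begin{lemma}\label{lem:Phi}
The vector $\Phi(w)$ is regular. The matrix $\E\,\Phi(w)\Phi(w)^\top$ equals $\theta_2I$ on $\mathbf e^\perp\subset\R^n$. On the orthogonal complement $\R\mathbf e\oplus\R\oplus\mathcal H\simeq\R^2\oplus\mathcal H$, it converges to the restriction of $B[Q]^*B[Q]$.
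\end{lemma}
\begin{proof}
The component of $\Phi(w)$ in $\R\mathbf e\oplus\R\oplus\mathcal H$ is a symmetric function of $w_1,\dots,w_n$. For any symmetric function $F$, the vector $\E[F(w)w]$ is a multiple of $\mathbf e$. This gives the block structure, and the block on $\mathbf e^\perp$ is clearly $\theta_2I$.

As in the previous proof, $\E[e^{\ii s\zeta_1+\ii s'\zeta_2}\ee(kU)]\to0$ for every nontrivial character of $G_U$. By the central limit theorem, $(\zeta_1,\zeta_2,U)$ therefore converges in law to
\[
\Big(\mathcal N_1,\ \eta_w\mathcal N_1+\sqrt{\kappa_w-\eta_w^2}\,\mathcal N_2,\ U_\infty\Big),
\]
where the standard Gaussians $\mathcal N_1,\mathcal N_2$ and the Haar variable $U_\infty$ are independent. Let $y\in\R^2\oplus\mathcal H$ and write $B[Q]y=(y_1',y_2',y_3')$. By \eqref{eq:B0} and \eqref{eq:B}, $\langle\Phi(w),y\rangle$ converges in law to $y_1'\mathcal N_1+y_2'\mathcal N_2+y_3'(U_\infty)$. Its moments are bounded, so its second moment tends to $\|B[Q]y\|^2$.

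Finally, \eqref{eq:regular} is classical for the vector $w$, see \cite[Lemma B.26]{BS}. It extends to $\Phi(w)$ by \eqref{eq:stable}.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $W$ be deterministic, with $\|W\|\leqslant C\sqrt n$, $\max|W_{il}|\leqslant n^{o(1)}$ and $\|\Sigma\|\leqslant C$. Then $g$ is regular.
\end{lemma}
\begin{proof}
Let $g^0=(f_s(y_i)-\E_xf_s(y_i))_i$. Since $\|\E_xg\|^2\leqslant\|\Sigma\|$, the difference $g-g^0$ is a sum of a bounded number of terms as in \eqref{eq:stable}. So it is enough to prove \eqref{eq:regular} for $g^0$.

For a function $Z$ of $x$, let $Z^{(l)}$ be its value when the $l$-th coordinate $x_l$ is replaced by an independent copy $x_l'$. By \cite[Theorem 2]{BBLM}, for $p\geqslant2$,
\begin{equation}\label{eq:ES}
\|Z-\E Z\|_{L^p}\leqslant C_p\Big\|\Big(\sum_l(Z^{(l)}-Z)^2\Big)^{1/2}\Big\|_{L^p}.
\end{equation}
Let $\Delta$ be the matrix with columns $\Delta_l=(g^0)^{(l)}-g^0$. By Taylor's formula, its entries differ by $O_\prec(1/n)$ from those of $n^{-1/2}\diag(f_s'(y_i))\,W\diag(x_l'-x_l)$. Hence $\|\Delta\|\prec1$.

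For $Z=v\cdot g^0$, the sum in \eqref{eq:ES} is $\|\Delta^\top v\|^2\prec\|v\|^2$. This proves the first bound in \eqref{eq:regular}, and so $\|Ag^0\|\prec\|A\|_F$. For $Z=(g^0)^\top Ag^0$ with $A$ symmetric, the sum is
\[
\sum_l\big(2\Delta_l^\top Ag^0+\Delta_l^\top A\Delta_l\big)^2\leqslant8\|\Delta\|^2\|Ag^0\|^2+2\|\Delta^\top A\Delta\|_F^2\prec\|A\|_F^2 .
\]
This proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
\emph{The randomness of $W$.} Let $S=\mathbf\Phi^\top\mathbf\Phi/n_1$. The operator $B[Q]$ vanishes on $\mathcal H^\perp$. So by Lemma \ref{lem:Phi}, the $k$-th eigenvalue of $\E S$ tends to $t_k[Q]\vee\theta_2$. If $\theta_2>0$, we apply Corollary \ref{cor:WWF} with $\nu_0=\delta_{\theta_2}$ and $c=\psi$. The function $Z$ is then
\[
Z_1(t)=t+\frac{\psi\theta_2t}{t-\theta_2},
\]
and its critical point is $t_*$. If $\theta_2=0$, then $\Phi(w)$ lies in a space of fixed dimension, and $\|S-\E S\|\to0$ by the law of large numbers. The conclusions of Corollary \ref{cor:WWF} then hold with $Z_1(t)=t$ and $t_*=0$. In both cases, Lemma \ref{lem:Sigma} gives
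\begin{equation}\label{eq:sigmak}
\lambda_k(\Sigma)\to\sigma(t_k[Q]\vee t_*),\qquad\text{where}\quad\sigma(t):=\theta_1-\theta_2+\frac{Z_1(t)}\psi=\frac t\psi+\vartheta(t).
\end{equation}
Moreover, $\mathbf\Phi\mathbf\Phi^\top-\theta_2WW^\top$ has bounded rank. By the Marchenko--Pastur and Bai--Yin theorems \cite{BS} and by interlacing, $\Sigma$ has bulk $\nu$, in probability.

\emph{The randomness of $X$.} Every subsequence has a further subsequence along which these statements about $W$, and the hypotheses of Lemma \ref{lem:regular}, hold almost surely. We may thus apply Corollary \ref{cor:WWF} conditionally on $W$, with $\nu_0=\nu$ and $c=\gamma$. Let $Z_2$ be the corresponding function $Z$.

The function $\sigma$ maps $(t_*,\infty)$ increasingly onto the half-line to the right of the support of $\nu$. The Marchenko--Pastur equation for $\mathcal G(\sigma)=\int(\sigma-y)^{-1}\dd\nu(y)$ is
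\[
\sigma=\frac1{\mathcal G}+\theta_1-\theta_2+\frac{\theta_2}{1-\theta_2\mathcal G/\psi},
\]
and the solution which vanishes at infinity is $\mathcal G(\sigma(t))=\psi/t$. Therefore
\[
Z_2(\sigma(t))=\sigma(t)\Big(1-\gamma+\gamma\,\sigma(t)\frac\psi t\Big)=\sigma(t)\Big(1+\frac{\phi\vartheta(t)}t\Big)=\Lambda(t).
\]
By Lemma \ref{lem:Lambda}, $Z_2$ has the critical point $\sigma(t_c)$, and so $\up=\Lambda(t_c)$. Together with \eqref{eq:sigmak}, this gives $\lambda_k(M_Q)\to\Lambda(t_k[Q]\vee t_c)$.

\emph{Eigenvectors.} The vector $\mathbf a_k$ depends only on $W$. Let $\tilde F$ be built from $F$ and $Z_2$ as in Corollary \ref{cor:WWF}, and let $F_1(s)=\tilde F(\theta_1-\theta_2+s/\psi)$. Up to errors tending to zero in probability,
\[
\mathbf a_k^*F(M_Q)\mathbf a_k\approx\mathbf a_k^*\tilde F(\Sigma)\mathbf a_k\approx\mathbf a_k^*F_1\big(\mathbf\Phi\mathbf\Phi^\top/n_1\big)\mathbf a_k .
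\]
The complex unit vector $y=(0,0,\ee(-k\,\cdot))$ satisfies $\mathbf\Phi y=\sqrt{n_1}\,c_k[Q]\,\mathbf a_k$. So the last quantity equals $t^{-1}y^*SF_1(S)y$. We also have $B[Q]^*B[Q]y=ty$, so $\|(\E S)y-ty\|\to0$. Corollary \ref{cor:WWF}, applied to $S$, shows that the limit is
\[
Z_1'(t)F_1(Z_1(t))=\psi\sigma'(t)\,F(\Lambda(t))\,\frac{\sigma(t)Z_2'(\sigma(t))}{\Lambda(t)}=F(\Lambda(t))\,\frac{\psi\sigma(t)\Lambda'(t)}{\Lambda(t)} .
\]
This is \eqref{eq:overlapQ}.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proofs of Theorems \ref{thm:nonlattice}, \ref{thm:lattice} and \ref{thm:vectors}}
Fix $\varepsilon\in(0,1)$. We claim that there are real trigonometric polynomials $Q_n$, with degree and coefficients bounded in $n$, such that
\begin{equation}\label{eq:approx}
\int_{G_U}\int_{G_V}(\Psi_n-Q_n)^2(u+v)\dd v\dd u\leqslant\varepsilon^2,\qquad
\E(\Psi_n-Q_n)^2(U_1+V_1)\leqslant\varepsilon^2+o(1).
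\end{equation}
If both groups are finite, we interpolate $\Psi_n$ on the finite group $G_U+G_V$. Otherwise $u+v$ is uniform on $\T$, and we let $Q_n$ be a Fej\'er mean of $\Psi_n$ of large fixed order. The first bound holds because the $k$-th Fourier coefficient of $\Psi_n$ is $O(1/|k|)$, uniformly in $n$. By the proof of Lemma \ref{lem:Phi} and its analogue for $V$, the law of $U_1+V_1$ converges to the uniform law. The convergence is then uniform over intervals. Since $(\Psi_n-Q_n)^2$ has bounded variation, the second bound follows from \eqref{eq:koksma}.

From any subsequence, we can extract one along which the coefficients of $Q_n$ converge to those of some $Q$. The first bound in \eqref{eq:approx} gives $\|B[\Psi_n]-B[Q]\|\leqslant\varepsilon+o(1)$. The second controls the Frobenius norm of the matrix $((\Psi_n-Q)(U_i+V_j))$. With Proposition \ref{prop:high} and Markov's inequality, it gives
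\[
\mathbb P\big(\|Y-Y_Q\|>\sqrt{\varepsilon m}\,\big)\leqslant C\varepsilon+o(1).
\]
Singular values are $1$-Lipschitz for the operator norm, and the operators $B[\Psi_n]$ are uniformly bounded. As $\varepsilon$ is arbitrary, Theorems \ref{thm:nonlattice} and \ref{thm:lattice} follow from Proposition \ref{prop:low}.

In the setting of Theorem \ref{thm:vectors}, we also have $|c_k[\Psi_n]-c_k[Q]|\leqslant\varepsilon+o(1)$. The same approximation shows that \eqref{eq:overlapQ} holds for $M$. To get the first limit, we bound the indicator of the interval from above and below by continuous functions which equal one at $\Lambda(t)$ and vanish on $(-\infty,\up]$. The second limit is the first one applied to $Y^\top=f(X^\top W^\top/\sqrt n)$. Transposition exchanges $\phi$ and $\psi$, and replaces $\Lambda$ by $\psi\Lambda/\phi$. \qed

\subsection{Proof of Theorem \ref{thm:criterion}}

\begin{lemma}\label{lem:rajchman}
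If $\varpi$ is a Rajchman measure, then $\sup_\tau|\int\saw(Ay-\tau)\dd\varpi(y)|\to0$ as $A\to\infty$.
\end{lemma}
\begin{proof}
We use a classical argument, see \cite{Lyo}. Linear combinations of the functions $e^{\ii\xi y}$ are dense in $L^1(|\varpi|)$. So $F\varpi$ is a Rajchman measure for every $F\in L^1(|\varpi|)$, and we may assume that $\varpi$ is a probability measure. By Weyl's criterion, its image under $y\mapsto Ay\bmod1$ converges to the uniform law. We conclude by \eqref{eq:koksma}.
\end{proof}

If $\mathrm d(f\varphi)$ is a Rajchman measure, then \eqref{eq:saw} and Lemma \ref{lem:rajchman} give $\|\Psi_n\|_\infty\to0$. Hence $t_k[\Psi_n]\to t_k^0$, and \eqref{eq:fourmoment} holds in the lattice case too.

Conversely, suppose that $\varepsilon_0:=\limsup_{\xi\to\infty}|\xi\widehat{f\varphi}(\xi)|>0$. For a small irrational $\alpha>0$, put $v=\alpha(2-\alpha-\alpha^2)/(1+3\alpha)$. Let $N$ take its values in $\{-2,0,1\}$, with
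\[
\mathbb P(N=1)=\frac{v+\alpha^2+2\alpha}3,\qquad \mathbb P(N=-2)=\frac{v+\alpha^2-\alpha}6 .
\]
Then $N$ has mean $\alpha$, variance $v$ and zero third central moment. Give the entries of $W$ and $X$ the law of $(N-\alpha)/\sqrt v$. We have $h=1/v$ and $G_U=G_V=\T$. Since $|N-\alpha|\leqslant3$, we also have $\kappa_w=\kappa_x\leqslant9h$, so $t_1^0\leqslant\theta_2\vee9\theta_3h$. On the other hand, \eqref{eq:Psi} gives
\[
|c_1[\Psi_n]|=\frac h{2\pi}\,|\xi_n\widehat{f\varphi}(\xi_n)|,\qquad\xi_n=\frac{2\pi\sqrt n}h .
\]
The function $\ii\xi\widehat{f\varphi}(\xi)$ is the Fourier transform of a finite measure, so it is uniformly continuous. As $\xi_{n+1}-\xi_n\to0$, we get $\limsup t_1[\Psi_n]\geqslant(h\varepsilon_0/2\pi)^2$. When $\alpha$ is small, $h$ is large and this exceeds $t_1^0\vee t_c$. By Theorem \ref{thm:lattice}, \eqref{eq:fourmoment} fails for $k=1$. \qed

\subsection{Proofs of Corollaries \ref{cor:binary} and \ref{cor:bernoulli}}
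In both cases, $\mathrm d(f\varphi)$ is the sum of an absolutely continuous measure and of an atom of mass $\sqrt{2/\pi}$ at zero. By \eqref{eq:saw} and Lemma \ref{lem:rajchman}, uniformly in $\tau$,
\begin{equation}\label{eq:onejump}
\Psi_n(\tau)=h\sqrt{2/\pi}\,\saw(-n\alpha_w\alpha_x-\tau)+o(1).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
Here $h=4$, $\alpha_w=\alpha_x=\frac12$, $G=\{0,\frac12\}$ and $\ee(V(x))=\prod_lx_l$. We also have $B^0=0$, $\theta_2=0$, $t_c=\theta_1=1-2/\pi$ and $\Lambda(t)=(t+\theta_1)^2/t$.

For even $n$, the sawtooth in \eqref{eq:onejump} vanishes on $G$, so $\lambda_1\to\Lambda(t_c)=4\theta_1$. For odd $n$, it takes the values $\frac14$ and $-\frac14$. Then $c_0\to0$ and $|c_1|^2\to t=2/\pi>t_c$. There is thus exactly one outlier, at $\Lambda(t)=\pi/2$. The overlap given by Theorem \ref{thm:vectors} is $1-\theta_1/t=2-\pi/2$.
\end{proof}

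\begin{proof}[Proof of Corollary \ref{cor:bernoulli}]
Here $h=1/(p(1-p))$, $\alpha_w=\alpha_x=-p$ and $\eta_w\eta_x=(1-2p)^2h$. We also have $a_1=-a_3=\sqrt{2/\pi}$ and $a_2=0$. The singular values of $B[\Psi_n]$ are therefore
\[
a_1,\qquad 0,\qquad s_0=\big|c_0-\tfrac16a_1h(1-2p)^2\big|,\qquad\text{and}\qquad|c_k|\quad(k\neq0).
\]
The first two never give an outlier, since $a_1^2<t_c$.

If $p$ is irrational, then $c_0=0$, and \eqref{eq:onejump} gives $|c_k|=a_1h/(2\pi|k|)+o(1)$ uniformly in $k\neq0$. Counting the limits which exceed $\sqrt{t_c}$ proves the second statement.

Suppose that $p$ has denominator $q$. The sawtooth is now continuous from one side. When $\tau$ increases by $1/q$, it decreases by $1/q$, except once per period, where it increases by $1-1/q$. Taking the discrete Fourier transform of these increments, we find
\[
|c_k|\to\frac{a_1h}{2q\sin(\pi k/q)}\qquad(1\leqslant k\leqslant q-1).
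\]
The values of the sawtooth on $G$ form a progression of step $1/q$ in $[-\frac12,\frac12]$, so $|c_0|\leqslant a_1h/(2q)+o(1)$.

In both cases, the largest limit among the $|c_k|^2$, $k\neq0$, is $t(p)$. If $p\neq\frac12$, it is attained at the two distinct characters $k=\pm1$. The only other singular value which can exceed both $\sqrt{t(p)}$ and $\sqrt{t_c}$ in the limit is $s_0$. Hence $t_2[\Psi_n]\vee t_c\to t(p)\vee t_c$. If $p=\frac12$, then $t(p)=a_1^2$ and all the singular values are at most $a_1+o(1)$, so the same conclusion holds.

Finally, let $\frac1{10}\leqslant p\leqslant\frac16$. Using $1/q\leqslant p$ in the rational case, we get
\[
\limsup_{n\to\infty}\frac{s_0}{a_1h}\leqslant\frac{(1-2p)^2}6+\frac p2\leqslant\frac{17}{108}<\frac1{2\pi}\leqslant\frac{\sqrt{t(p)}}{a_1h}.
\]
Thus $t_1[\Psi_n]\vee t_c\to t(p)\vee t_c$ as well.
\end{proof}

\end{document}
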